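# ON VANISHING SAFETY MARGINS IN STATE-CONSTRAINED OPTIMAL CONTROL OF SINGULAR ELLIPTIC PDES

Claude

*Autonomous unpublished manuscript*

We study quadratic tracking problems for $\Delta v=u\,g(v)$ on bounded convex domains in two and three dimensions. Here $g$ is continuous, positive and nonincreasing, and a state constraint $v\geqslant\varepsilon$ shields its singularity at zero. The behavior of global minimizers as $\varepsilon\to0$ is decided by the square integrability of $g$ at zero. If it holds, the constraint becomes inactive for targets near the rest state. If it fails, as for electrostatic MEMS, every positive $H^2$ subsolution is an $L^2$ limit of solutions with strongly converging controls, and the state equation relaxes to an inequality. The optimal states then approach the singularity for every nonzero target displacement directed towards it, however small. For admissible targets with continuous, strictly positive Laplacian, we find the exact order of the optimal value. For MEMS it is $|\log\varepsilon|^{-2}$ in two dimensions and $\varepsilon^{6/5}$ in three.

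## 1 INTRODUCTION

When a state equation breaks down at some value of the state, one can keep an optimal control problem meaningful by requiring the state to stay a fixed distance from that value. Clason and Kaltenbacher [6] proposed this device as a less restrictive alternative to smallness conditions on the control, and later applied it to time-dependent models [7, 8]. The safety margin is not part of the model, however. To interpret the computed controls, one needs to know whether they approximate solutions of the original problem as the margin shrinks. We answer this question for a class of elliptic equations containing the model of [6].

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex domain, and let $g:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. Consider

$$\begin{cases}\Delta v=u\,g(v)&\text{on }\Omega,\\ \ \ \ v=1&\text{on }\partial\Omega.\end{cases}\tag{1.1}$$

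For $g(t)=\beta t^{-2}$ with $\beta>0$, this describes a microelectromechanical system (MEMS), in which $v$ is the gap between a membrane and a ground plate and $u$ is a dielectric profile [16]. Given $v_d\in L^2(\Omega)$, $\alpha>0$ and $\varepsilon\in(0,1)$, the control problem is

$$(\mathcal P_\varepsilon)\qquad\begin{cases}\min\limits_{u,v}\ J(u,v):=\dfrac12\|v-v_d\|_{L^2(\Omega)}^2+\dfrac\alpha2\|u\|_{L^2(\Omega)}^2\\ \text{subject to (1.1) and } v\geqslant\varepsilon.\end{cases}$$

In the notation of [6], $v=1+y$ and $\varepsilon=1-M_y$. In the problem without margin, $(\mathcal P_0)$, we only require $\min v>0$. We denote the infimum of $(\mathcal P_\varepsilon)$ by $j_\varepsilon$ and set

$$K(\varepsilon):=\int_\varepsilon^1g(t)^2\,dt .$$

There are two cases.

- *Integrable case, $K(0)<\infty$*: Optimal states are precompact in $C(\overline\Omega)$, and limits of optimal pairs solve (1.1) wherever the state is positive. If $v_d$ is close to $1$ in $L^2$, then $(\mathcal P_0)$ is solvable and has the same minimizers as $(\mathcal P_\varepsilon)$ for all $\varepsilon\leqslant\frac12$.
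- *Non-integrable case, $K(0)=\infty$*: The limit problem is governed by the inequality $\Delta v\geqslant u\,g(v)$. For every target, the positive part of the optimal control tends to zero. If $v_d\leqslant1$ and $v_d\not\equiv1$, then $(\mathcal P_0)$ has no minimizer and the minimum of the optimal state tends to zero.

For $g(t)=t^{-p}$ the second case occurs exactly when $p\geqslant\frac12$, so it includes MEMS. The mechanism is that the membrane can be pinned near the ground plate along many thin needles at almost no cost. These needles can imitate any attracting force.

In the non-integrable case we also determine the rate. For admissible targets with continuous, strictly positive Laplacian, $j_\varepsilon$ is of exact order $(\log K(\varepsilon))^{-2}$ if $n=2$ and $K(\varepsilon)^{-2/5}$ if $n=3$. For $n=2$ we enclose the leading coefficient between $0.25\int v_d^2$ and $0.293\int v_d^2$. Given the auxiliary functions of the planar Cohn–Kumar conjecture, whose construction is the subject of [15], we identify it exactly. Finally, for MEMS we show that a linear stability constraint does prevent touchdown, without any margin.

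The needles act like the small Dirichlet holes of Cioranescu and Murat [5]. Nonexistence caused by such holes is well known in shape optimization [2], and their optimal placement was studied in a different regime in [3]. In $(\mathcal P_\varepsilon)$ the domain is fixed, and the holes are created by the nonlinearity. This requires a variable control: for a constant one and $p>1$, solutions satisfying natural energy bounds are uniformly Hölder continuous [12]. Our a priori estimate uses integrations by parts familiar from thin film theory [1, 11] and from nonlinear interpolation inequalities [4]. The planar lower bound adapts the linear programming method of [9], together with a heat kernel representation as in [17]. To our knowledge, the limit $\varepsilon\to0$ in $(\mathcal P_\varepsilon)$ has not been determined before.

*Remark* 1.1. All results concern global minimizers. They do not conflict with the optimality conditions or the computations in [6], where the margin is fixed. The physical bounds $0\leqslant u\leqslant1$ do not remove the effect; see Corollary 3.7.

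Section 2 proves the a priori estimate and treats the integrable case. Section 3 constructs the needles and identifies the limit problem in the non-integrable case. Rates are derived in Section 4, and stability is discussed in Section 5.

We write $\|\cdot\|$ for the $L^2$ norm and $c,C$ for positive constants that may change from line to line. Let

$$\mathcal U:=L^2(\Omega),\qquad\mathcal Y:=H^2(\Omega)\cap H_0^1(\Omega),\qquad\mathcal V:=\{v\in1+\mathcal Y:\min\nolimits_{\overline\Omega}v>0\},$$

and let $\mathcal S\subset\mathcal U\times\mathcal V$ be the set of solutions of (1.1). The embedding $\mathcal Y\hookrightarrow C(\overline\Omega)$ is compact. Since $\Omega$ is convex, $\Delta:\mathcal Y\to L^2(\Omega)$ is an isomorphism and

$$\|D^2z\|\leqslant\|\Delta z\|\qquad\text{for all }z\in\mathcal Y,\tag{1.2}$$

see [14, Chapter 3]. For $\varepsilon>0$, feasible pairs satisfy $|\Delta v|\leqslant g(\varepsilon)|u|$, so the direct method yields a minimizer of $(\mathcal P_\varepsilon)$. We denote any such minimizer by $(u_\varepsilon,v_\varepsilon)$. Each pair in $\mathcal S$ is feasible for small $\varepsilon$, and hence $j_\varepsilon\to j_0$.

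For $\sigma\in(0,\frac12)$, let $T$ be a smooth convex function with $T'=0$ on $(-\infty,\sigma]$, $T(t)=t$ for $t\geqslant2\sigma$, and $T''\leqslant2/\sigma$. Then $t\leqslant T(t)\leqslant\max\{t,2\sigma\}$. For $(u,v)\in\mathcal S$ we have $T(v)\in1+\mathcal Y$ and

$$\Delta T(v)=\mu+f,\qquad\mu:=T''(v)|\nabla v|^2\geqslant0,\qquad|f|\leqslant g(\sigma)|u|.\tag{1.3}$$

Finally, $\Gamma(r):=\frac1{2\pi}\log\frac1r$ if $n=2$, and $\Gamma(r):=\frac1{4\pi r}$ if $n=3$.

## 2 THE INTEGRABLE CASE

### 2.1 STATE EQUATION

The following estimate holds in both cases. Its dependence on $\varepsilon$ will give the lower bounds in Section 4.

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$ and $(u,v)\in\mathcal S$ with $v\geqslant\varepsilon$. Then*

$$\int_{\{v<1\}}|\nabla v|^4\,dx\leqslant13\,K(\varepsilon)\,\|u\|^2.\tag{2.1}$$

*Proof.* Fix $a\in(0,\varepsilon)$ and write $K=K(a)$. Define $\phi\in C^{1,1}([a,\infty))$ by $\phi(a)=0$ and

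$$\phi'(t)=\int_t^1g(s)^2\,ds+(1-t)K\quad\text{for }t\leqslant1,\qquad\phi'(t)=0\quad\text{for }t\geqslant1 .$$

Then $0\leqslant\phi'\leqslant2K$. By monotonicity, $(t-a)g(t)^2\leqslant K$ for $t\leqslant1$, and therefore $\phi g^2\leqslant2K^2$ on $[a,\infty)$.

Since $\nabla v\in L^6(\Omega)$ and $\phi(v)\geqslant\phi(\varepsilon)>0$, the function $z=\int_1^v\sqrt{\phi(t)}\,dt$ belongs to $\mathcal Y$. Inserting it into (1.2) gives

$$0\leqslant\int_\Omega\phi(v)\big((\Delta v)^2-|D^2v|^2\big)+\phi'(v)\big(|\nabla v|^2\Delta v-\nabla v\cdot D^2v\nabla v\big)\,dx .$$

As $\phi'(1)=0$, the field $\phi'(v)|\nabla v|^2\nabla v$ lies in $W_0^{1,1}(\Omega)$. Integrating its divergence, we obtain

$$\int_{\{v<1\}}\big(g(v)^2+K\big)|\nabla v|^4\,dx=\int_\Omega\phi'(v)\big(|\nabla v|^2\Delta v+2\nabla v\cdot D^2v\nabla v\big)\,dx .$$

We eliminate $\nabla v\cdot D^2v\nabla v$ and use (1.1):

$$\begin{aligned}\int_{\{v<1\}}\big(g(v)^2+K\big)|\nabla v|^4\,dx&\leqslant\int_\Omega2\phi(v)g(v)^2u^2+3\phi'(v)g(v)|u||\nabla v|^2\,dx\\&\leqslant4K^2\|u\|^2+9K^2\|u\|^2+\int_{\{v<1\}}g(v)^2|\nabla v|^4\,dx .\end{aligned}$$

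Cancel the last term, divide by $K$, and let $a\to\varepsilon$. □

If $K(0)<\infty$, the estimate is uniform in $\varepsilon$ and yields compactness.

**Theorem 2.2.** *Let $K(0)<\infty$, and let $(u_k,v_k)\in\mathcal S$ with $u_k\rightharpoonup u$ in $\mathcal U$. Then a subsequence of $(v_k)$ converges in $C(\overline\Omega)$. Its limit $v$ satisfies $v=1$ on $\partial\Omega$ and $\Delta v=u\,g(v)$ on $\{v>0\}$.*

*Proof.* By (1.3) and (2.1), $T(v_k)-1$ is bounded in $\mathcal Y$ for each fixed $\sigma$. Since $|T(v_k)-v_k|\leqslant2\sigma$, the sequence $(v_k)$ is totally bounded in $C(\overline\Omega)$. Along a convergent subsequence, $g(v_k)\to g(v)$ locally uniformly on $\{v>0\}$, so we can pass to the limit there. □

### 2.2 CONTROL PROBLEM

Comparison with $(0,1)\in\mathcal S$ gives $\alpha\|u_\varepsilon\|^2\leqslant\|v_d-1\|^2$. Theorem 2.2 thus applies to the minimizers for every target. Near the rest state, the constraint has no effect at all.

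**Theorem 2.3.** *Let $K(0)<\infty$. There is $c_\Omega>0$, depending only on $\Omega$, such that if $K(0)\|v_d-1\|^2\leqslant c_\Omega\alpha$, the problems $(\mathcal P_\varepsilon)$, $0\leqslant\varepsilon\leqslant\frac12$, have the same nonempty set of minimizers.*

*Proof.* Let $(u,v)\in\mathcal S$ with $J(u,v)\leqslant J(0,1)$. By (2.1) and the embedding $W_0^{1,4}(\Omega)\hookrightarrow C(\overline\Omega)$,

$$\|(1-v)^+\|_{C(\overline\Omega)}^4\leqslant CK(0)\,\alpha^{-1}\|v_d-1\|^2\leqslant Cc_\Omega .$$

For small $c_\Omega$, all such pairs satisfy $v\geqslant\frac12$. □

## 3 THE NON-INTEGRABLE CASE

From now on we assume $K(0)=\infty$.

### 3.1 STATE EQUATION

We will replace a distributed load by point loads and cut off the resulting poles at height $\varepsilon$. The first lemma provides the cutoff.

**Lemma 3.1.** *Let $0<\varepsilon<\sigma<1$ and $k:=K(\varepsilon)-K(\sigma)$. There is a convex $\Phi\in C^{1,1}(\mathbb R)$ with $\Phi=\varepsilon$ on $(-\infty,-2\sigma]$ and $\Phi(t)=t$ for $t\geqslant\sigma$, such that $b:=\Phi''/g(\Phi)$ satisfies*

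$$0\leqslant b\leqslant\frac{g(\varepsilon)}k,\qquad\int_{\mathbb R}b^2\,dt=\frac4{9k}.$$

*Proof.* Set $\vartheta(s)=\big(k^{-1}\int_\varepsilon^sg^2\,dt\big)^{2/3}$ on $[\varepsilon,\sigma]$. Since $g$ is nonincreasing, $\vartheta(s)\geqslant\big(\frac{s-\varepsilon}{\sigma-\varepsilon}\big)^{2/3}$, and so $\int_\varepsilon^\sigma ds/\vartheta\leqslant3\sigma$. Let $\Phi$ be the inverse of $s\mapsto\sigma-\int_s^\sigma dt/\vartheta(t)$, extended by $\varepsilon$ to the left and by the identity to the right. On the transition interval, $\Phi'=\vartheta(\Phi)$ and hence $b=\frac2{3k}g(\Phi)\sqrt{\Phi'}$. Both claims follow. □

We call a family $\nu_\ell=\sum_iq_i\delta_{x_i}$ an *atomization* of $m\in L^\infty(\Omega)$ if, with constants independent of $\ell$,

- the balls $B_{2c\ell}(x_i)$ are disjoint subsets of $\Omega$,
- $c\ell^n\leqslant q_i\leqslant C\ell^n$,
- $\nu_\ell\to m$ in the sense of distributions as $\ell\to0$.

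In particular, $\sum_iq_i\leqslant C$.

**Lemma 3.2.** *Let $v\in\mathcal V$ satisfy $\Delta v=f+m$ with $f,m\in L^\infty(\Omega)$. Let $0<\sigma<\min v$, and let $(\nu_\ell)$ be an atomization of $m$. Set $f_\ell=0$ on the balls $B_i:=B_{\ell^2}(x_i)$ and $f_\ell=f$ elsewhere. Define $w\in L^2(\Omega)$ and $\rho:=\min_i\rho_i$ by*

$$\int_\Omega(w-1)\Delta\varphi\,dx=\int_\Omega f_\ell\varphi\,dx+\sum_iq_i\varphi(x_i)\quad\text{for all }\varphi\in\mathcal Y,\qquad q_i\Gamma(\rho_i)=v(x_i)+3\sigma.\tag{3.1}$$

*Then, as $\ell\to0$, $w-v\to0$ in $L^2(\Omega)$ and uniformly outside $\bigcup_iB_i$.*

*For all small $\ell$ and all $\varepsilon\in(0,\sigma)$, the function $\tilde v:=\Phi(w)\geqslant\varepsilon$ equals $w$ outside $\bigcup_iB_i$, and there is $\hat u\geqslant0$ with $(f_\ell/g(\tilde v)+\hat u,\tilde v)\in\mathcal S$. With $C$ independent of $\ell$ and $\varepsilon$,*

$$|\tilde v-v|\leqslant|w-v|,\qquad\|\hat u\|^2\leqslant\frac C{k\rho^2},\qquad\|\hat u\|_{L^\infty(\Omega)}\leqslant\frac{Cg(\varepsilon)}{k\rho^2}.\tag{3.2}$$

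*Proof.* Let $r=c\ell$ and

$$\psi(x)=\Gamma(r)-\Gamma(|x|)+\frac{r^2-|x|^2}{2n|B_r|}\quad\text{on }B_r,\qquad\psi=0\quad\text{elsewhere}.$$

Then $\Delta\psi=\delta_0-|B_r|^{-1}1_{B_r}$. Hence $w=\bar w+\sum_iq_i\psi(\cdot-x_i)$, where $\bar w\in1+\mathcal Y$ solves

$$\Delta\bar w=f_\ell+\sum_iq_i|B_r|^{-1}1_{B_r(x_i)}.$$

The right hand side is bounded in $L^\infty(\Omega)$ and converges weakly to $f+m$. Thus $\bar w\to v$ uniformly, and the interior gradient estimate gives $|\nabla\bar w|\leqslant C/\ell$ on $B_r(x_i)$. From the formula for $\psi$ we obtain $\|w-\bar w\|\leqslant C\ell^2$. Since $\ell^n\Gamma(\ell^2)\to0$, we also have, uniformly,

$$w=v+o(1)\quad\text{outside }\textstyle\bigcup_iB_i,\qquad w(x)=v(x_i)-q_i\Gamma(|x-x_i|)+o(1)\quad\text{on }B_i .$$

For small $\ell$, the set $\{-2\sigma\leqslant w\leqslant\sigma\}$ is therefore contained in the union of the annuli $B_i\setminus B_{\rho_i}(x_i)$. There $w$ is harmonic and

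$$|\nabla w|\leqslant C\big(q_i\rho_i^{1-n}+\ell^{-1}\big)\leqslant C/\rho,$$

where we used $\rho_i\leqslant\ell$ and, for $n=3$, $q_i\leqslant C\rho_i$. As $\tilde v$ is constant near each $x_i$, it belongs to $\mathcal V$, and

$$\Delta\tilde v=f_\ell+\hat u\,g(\tilde v),\qquad\hat u:=b(w)|\nabla w|^2 .$$

The last bound in (3.2) follows at once. For each regular value $t\in(-2\sigma,\sigma)$, the divergence theorem gives $\int_{\{w=t\}}|\nabla w|\,dS=\sum_iq_i$. The coarea formula now yields

$$\|\hat u\|^2\leqslant\frac C{\rho^2}\int_\Omega b(w)^2|\nabla w|^2\,dx=\frac C{\rho^2}\cdot\frac4{9k}\sum_iq_i .$$

Finally, $w\leqslant\tilde v\leqslant\sigma<v$ wherever $\tilde v\neq w$. □

Atomizations are obtained from a quadrature rule. By a *partition at scale $\ell$* we mean a partition of $\Omega$ into convex cells $Z_i$ with $\operatorname{diam}Z_i\leqslant C\ell$ and $|Z_i|\geqslant c\ell^n$. The Voronoi cells in $\Omega$ of a maximal $\ell$-separated subset of $\Omega$ are an example. By the Poincaré and Sobolev inequalities, for each $\varphi\in H^2(Z_i)$ there is an affine function $P$ with

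$$\|\varphi-P\|_{L^\infty(Z_i)}+\ell^{1/2}[\varphi-P]_{C^{1/2}(Z_i)}\leqslant C\ell^{2-n/2}\|D^2\varphi\|_{L^2(Z_i)}.\tag{3.3}$$

**Lemma 3.3.** *Let $c\leqslant m\leqslant C$, let $m_\ell\to m$ uniformly, and let $(Z_i)$ be partitions at scale $\ell$. Let $q_i$ and $x_i$ be the mass and barycenter of $m_\ell\,dx$ on $Z_i$. Then $\sum_iq_i\delta_{x_i}$ is an atomization of $m$. The functionals*

$$E_i(\varphi):=\ell^{-2}\int_{Z_i}\big(\varphi(x_i)-\varphi\big)m_\ell\,dx$$

*vanish on affine functions and satisfy*

$$|E_i(\varphi)|\leqslant C\ell^{n/2}\|D^2\varphi\|_{L^2(Z_i)}.\tag{3.4}$$

*Proof.* The choice of $x_i$ makes $E_i$ vanish on affine functions, so (3.4) follows from (3.3). Summing over $i$ gives convergence in the sense of distributions. A slab of width $s$ meets $Z_i$ in volume at most $Cs\ell^{n-1}$. Hence at least half of the mass of $Z_i$ lies at distance at least $c\ell$ from any given supporting hyperplane. After decreasing $c$, we conclude that $B_{2c\ell}(x_i)\subset Z_i$. □

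We can now show that the state equation is lost under strong limits.

**Theorem 3.4.** *Let $K(0)=\infty$, and let $(u,v)\in\mathcal U\times\mathcal V$ satisfy $\Delta v\geqslant u\,g(v)$. Then there are $(u_N,v_N)\in\mathcal S$ converging strongly to $(u,v)$ in $L^2(\Omega)^2$. If $u=0$, one can take $u_N\geqslant0$, and for $g(t)=\beta t^{-2}$ also $\|u_N\|_{L^\infty(\Omega)}\to0$.*

*Proof.* Write $\Delta v=f+m$ with $f=u\,g(v)$ and $m\geqslant0$. Small $L^2$ perturbations of $f$ and $m$ cause small changes of $v$ in $C(\overline\Omega)$ and of $u=f/g(v)$ in $\mathcal U$. We may thus assume that $f$ is bounded and $c\leqslant m\leqslant C$, keeping $f=0$ if $u=0$.

Apply Lemmas 3.3 and 3.2. As $\ell\to0$, we have $\tilde v\to v$ and $f_\ell/g(\tilde v)\to u$ in $L^2(\Omega)$, uniformly in $\varepsilon$. For fixed $\ell$ and $\varepsilon\to0$, we have $k\to\infty$ and hence $\|\hat u\|\to0$. For $g(t)=\beta t^{-2}$, moreover, $g(\varepsilon)/k\to0$. A diagonal sequence has the required properties. □

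In particular, the MEMS equation admits no bound for $\nabla v$ that tends to zero with $\|u\|$ independently of $\min v$. Such a bound is displayed in Section 6 of the preprint [4], but the weight chosen there violates its condition (6.1) near the singular value.

### 3.2 CONTROL PROBLEM

Write $v\vee\sigma=\max\{v,\sigma\}$ and $u=u^+-u^-$. Let $\mathcal R$ be the set of all $(u,v)\in L^2(\Omega)^2$ with $u\leqslant0\leqslant v$ and

$$\int_\Omega\big((v\vee\sigma)-1\big)\Delta\varphi\,dx\geqslant\int_\Omega u\,g(v\vee\sigma)\varphi\,dx\qquad\text{for all }\sigma\in(0,1),\ 0\leqslant\varphi\in\mathcal Y.\tag{3.5}$$

This is a weak form of $\Delta v\geqslant u\,g(v)$ on $\Omega$ and $v\leqslant1$ on $\partial\Omega$ which allows $v$ to vanish.

**Theorem 3.5.** *Let $K(0)=\infty$ and $v_d\in L^2(\Omega)$. Then $j_0=\min_{\mathcal R}J$, and*

$$\frac\alpha2\|u^+\|^2\leqslant J(u,v)-j_0\qquad\text{for all }(u,v)\in\mathcal S.\tag{3.6}$$

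*In particular, $u_\varepsilon^+\to0$ in $\mathcal U$. Every sequence $\varepsilon\to0$ has a subsequence along which $(u_\varepsilon,v_\varepsilon)$ converges strongly in $L^2(\Omega)^2$ to a minimizer of $J$ over $\mathcal R$.*

*Proof.* *Step 1: If $(u,v)\in\mathcal S$, then $(-u^-,v)\in\mathcal R$.* Approximate $t\vee\sigma$ uniformly by smooth convex functions $T_N$ that are constant for $t\leqslant\sigma$ and equal to $t$ for $t\geqslant\sigma+1/N$. For large $N$ we have $T_N(v)-1\in\mathcal Y$ and $\Delta T_N(v)\geqslant-u^-g(v\vee\sigma)$. Testing with $\varphi$ and passing to the limit gives (3.5).

*Step 2: $\mathcal R$ lies in the strong closure of $\mathcal S$.* Let $(u,v)\in\mathcal R$, fix $\sigma$, and write

$$v\vee\sigma=1+z+s,\qquad z:=\Delta^{-1}\big(u\,g(v\vee\sigma)\big)\in\mathcal Y.\tag{3.7}$$

By (3.5), $\int s\Delta\varphi\,dx\geqslant0$ for all $0\leqslant\varphi\in\mathcal Y$. Thus $s$ is subharmonic, and taking $\varphi=-\Delta^{-1}\psi$ with $\psi\geqslant0$ shows that $s\leqslant0$.

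The Dirichlet resolvent $R_N=(I-N^{-1}\Delta)^{-1}$ is self-adjoint and preserves positivity. Therefore $s_N:=R_Ns\in\mathcal Y$ satisfies

$$\int_\Omega\psi\,\Delta s_N\,dx=\int_\Omega s\,\Delta R_N\psi\,dx\geqslant0\qquad\text{for all }0\leqslant\psi\in L^2(\Omega).$$

Hence $N(s_N-s)=\Delta s_N\geqslant0$. It follows that $s\leqslant s_N\leqslant0$, and $s_N\to s$ in $L^2(\Omega)$.

Set $v_N=1+z+s_N$ and $u_N=\Delta z/g(v_N)$. Then $\sigma\leqslant v_N\leqslant1+z$ and $\Delta v_N\geqslant u_Ng(v_N)$. By dominated convergence, $(u_N,v_N)\to(u,v\vee\sigma)$. We conclude by applying Theorem 3.4 and letting $\sigma\to0$.

*Step 3: Compactness.* Let $(u_N,v_N)\in\mathcal R$ with $u_N\rightharpoonup u$. For fixed $\sigma$, decompose $v_N\vee\sigma=1+z_N+s_N$ as in (3.7). The $z_N$ are bounded in $\mathcal Y$. The $s_N$ are subharmonic with $-1-z_N\leqslant s_N\leqslant0$, so Caccioppoli's inequality bounds them in $H^1_{\mathrm{loc}}(\Omega)$. Being uniformly bounded, they are precompact in $L^2(\Omega)$. Since $|v_N-(v_N\vee\sigma)|\leqslant\sigma$, a subsequence of $(v_N)$ converges in $L^2(\Omega)$ to some $v$. Passing to the limit in (3.5) shows that $(u,v)\in\mathcal R$.

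*Step 4: Conclusion.* By Step 2, $J\geqslant j_0$ on $\mathcal R$. Together with Step 1 this gives (3.6). By Step 3, a subsequence of $(-u_\varepsilon^-,v_\varepsilon)$ converges to some $(u,v)\in\mathcal R$, weakly in the first component and strongly in the second. Then $j_0\leqslant J(u,v)\leqslant\lim j_\varepsilon=j_0$. So $(u,v)$ is a minimizer and $\|u_\varepsilon\|\to\|u\|$, which implies strong convergence. □

The next statement should be compared with Theorem 2.3.

**Corollary 3.6.** *Let $K(0)=\infty$, $v_d\leqslant1$ and $v_d\not\equiv1$. Then $(\mathcal P_0)$ has no minimizer, and $\min v_\varepsilon\to0$ as $\varepsilon\to0$.*

*Proof.* By (3.6), a minimizer would satisfy $u\leqslant0$, hence $v\geqslant1$ and $J(u,v)\geqslant J(0,1)$. On the other hand, take $\varphi\in\mathcal Y$ with $\int\varphi(v_d-1)\,dx>0$. The state $1+t\varphi$ belongs to a control of norm $O(t)$, and its cost is below $J(0,1)$ for small $t>0$. This is a contradiction.

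If $v_\varepsilon\geqslant a$ for some $a\in(0,1)$ along a sequence $\varepsilon\to0$, then $j_a=j_0$, and a minimizer of $(\mathcal P_a)$ would solve $(\mathcal P_0)$. □

If only attracting forces are allowed, the limit is unique and independent of $\alpha$ and $g$. Let $\Pi$ be the $L^2$ projection onto the closed convex set $\mathcal C$ of subharmonic functions with values in $[0,1]$.

**Corollary 3.7.** *Let $K(0)=\infty$ and $v_d\in L^2(\Omega)$, and add the constraint $u\geqslant0$ to $(\mathcal P_\varepsilon)$. Then the minimizers converge to $(0,\Pi v_d)$ in $L^2(\Omega)^2$. For $g(t)=\beta t^{-2}$, the same holds under the constraint $0\leqslant u\leqslant1$.*

*Proof.* Every $v\in\mathcal C$ satisfies $\int(v-1)\Delta\varphi\,dx\geqslant0$ for $0\leqslant\varphi\in\mathcal Y$. For $v$ smooth on $\overline\Omega$ this follows from Green's formula and $\partial_\nu\varphi\leqslant0$, and in general by dilation and mollification. As $v\vee\sigma\in\mathcal C$, we obtain $(0,v)\in\mathcal R$.

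By Step 2 above and Theorem 3.4, $(0,\Pi v_d)$ is therefore a limit of solutions obeying the control constraint. Conversely, every feasible state lies in $\mathcal C$, so feasible pairs satisfy

$$J(u,v)\geqslant J(0,\Pi v_d)+\tfrac12\|v-\Pi v_d\|^2+\tfrac\alpha2\|u\|^2 .$$

The claim follows. □

## 4 CONVERGENCE RATES

We now consider targets that can be attained exactly with an attracting force:

$$v_d\in\mathcal V,\qquad m:=\Delta v_d\in C(\overline\Omega),\qquad\min\nolimits_{\overline\Omega}m>0.\tag{4.1}$$

Then $v_d\leqslant1$, and $j_\varepsilon>0$ for $\varepsilon>0$, while $j_0=0$ by Theorem 3.4.

Let $\Lambda\subset\mathbb R^2$ be the triangular lattice of covolume one and $\Lambda^*$ its dual. The classical evaluation of its Epstein zeta function gives

$$\kappa:=\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac1{(2\pi|\xi|)^4},\qquad\gamma:=8\pi^2\kappa=\frac38\sum_{i=0}^\infty\Big(\frac1{(3i+1)^2}-\frac1{(3i+2)^2}\Big)=0.2929\ldots$$

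Let $G_\tau(x)=(4\pi\tau)^{-1}e^{-|x|^2/4\tau}$, with Fourier transform $\hat G_\tau(\xi)=e^{-4\pi^2\tau|\xi|^2}$. We will refer to the following statement.

**(CK)** For every $\tau>0$ there is a real radial Schwartz function $F$ on $\mathbb R^2$ with $F\leqslant G_\tau$, $\hat F\geqslant0$, $F=G_\tau$ on $\Lambda\setminus\{0\}$, and $\hat F=0$ on $\Lambda^*\setminus\{0\}$.

Such sharp Gaussian minorants were conjectured in [9] and are constructed in the recent preprint [15]. We have not verified that construction, and keep (CK) as an explicit hypothesis in the one assertion that uses it.

**Theorem 4.1.** *Let $K(0)=\infty$, let (4.1) hold, and write $K=K(\varepsilon)$.*

*(i) If $n=3$, then $cK^{-2/5}\leqslant j_\varepsilon\leqslant CK^{-2/5}$ for all small $\varepsilon$.*

*(ii) If $n=2$, then*

$$\tfrac14\|v_d\|^2\leqslant\liminf_{\varepsilon\to0}\,(\log K)^2j_\varepsilon\leqslant\limsup_{\varepsilon\to0}\,(\log K)^2j_\varepsilon\leqslant\gamma\|v_d\|^2 .$$

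*(iii) If $n=2$ and (CK) holds, then $(\log K)^2j_\varepsilon\to\gamma\|v_d\|^2$.*

For MEMS, $K\sim\beta^2/(3\varepsilon^3)$, which gives the orders $\varepsilon^{6/5}$ and $|\log\varepsilon|^{-2}$. The planar asymptotic bounds then depend on neither $\alpha$ nor $\beta$.

Throughout the proof we fix $\sigma$ with $0<8\sigma<\min v_d$ and set $L:=\frac12\log K$.

### 4.1 UPPER BOUNDS

We apply Lemma 3.2 with $v=v_d$ and $f=0$. Since $k/K\to1$, it yields

$$j_\varepsilon\leqslant\tfrac12\|w-v_d\|^2+\frac C{K\rho^2}.\tag{4.2}$$

*Proof of the upper bound in (i).* Use Lemma 3.3 with $m_\ell=m$. By (3.1), (3.4) and (1.2),

$$\int_\Omega(w-v_d)\Delta\varphi\,dx=\ell^2\sum_iE_i(\varphi)\leqslant C\ell^2\|\Delta\varphi\|\qquad\text{for all }\varphi\in\mathcal Y .$$

Hence $\|w-v_d\|\leqslant C\ell^2$. Moreover $\rho\geqslant c\ell^3$, so $j_\varepsilon\leqslant C(\ell^4+K^{-1}\ell^{-6})$. Choose $\ell=K^{-1/10}$. □

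In the plane, we arrange the needles in triangular patches.

*Proof of the upper bound in (ii).* Let $\ell=L^{-1/2}$ and fix $\theta\in(0,1)$. The constants $C$ below do not depend on $\theta$, while the $O$ and $o$ terms may.

*Step 1: The partition.* Choose finitely many disjoint closed squares $D_p\subset\Omega$ with $|\Omega\setminus\bigcup_pD_p|\leqslant\theta$, on each of which $m$ and $v_d$ oscillate by at most $\theta$. Set

$$m_p=\min_{D_p}m,\qquad a_p=2\pi\big(\max_{D_p}v_d+4\sigma\big),\qquad s_p^2=a_p\ell^2/m_p .$$

Retain those points of $s_p\Lambda$ whose Voronoi hexagon lies in $D_p$. Add a maximal set of points of $\Omega$ that have distance at least $M\ell$ from each other and from the retained points. Let $(Z_i)$ be the Voronoi cells in $\Omega$ of all these points.

For a large $M$ independent of $\theta$, and for small $\ell$, this is a partition at scale $\ell$. The cell of a retained point contains its hexagon, and every other cell has $m$-mass at least $5\pi\ell^2$. Call a cell *regular* if it belongs to a retained point whose six neighbors are retained. A regular cell equals its hexagon, and there are at most $C\theta\ell^{-2}$ other cells.

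Let $H$ be the $\Lambda$-periodic solution of $\Delta H=\sum_{z\in\Lambda}\delta_z-1$ with mean zero. By Parseval's identity, its mean square is $\kappa$. By the symmetries of $\Lambda$, its normal derivative vanishes on the edges of the Voronoi hexagons, and its mean over each edge is the same number $\bar H$. Choose $\zeta\in C_c^\infty(\Omega)$ with

$$\Big\|\zeta-\sum_pa_p\bar H\,1_{D_p}\Big\|\leqslant\theta,$$

and apply Lemma 3.3 with $m_\ell=m+\ell^2\Delta\zeta$.

*Step 2: The control cost.* Cells of points retained in $D_p$ have $q_i\geqslant(1-o(1))a_p\ell^2$, and cells of added points have $q_i\geqslant4\pi\ell^2$. In both cases, for small $\ell$,

$$\log\frac1{\rho_i}=\frac{2\pi(v_d(x_i)+3\sigma)}{q_i}\leqslant\Big(1-\frac\sigma2\Big)L .$$

The last term in (4.2) is thus $O(K^{-\sigma/2})=o(L^{-2})$.

*Step 3: The tracking error.* The function $h=\ell^{-2}(w-v_d)-\zeta$ satisfies $\int h\Delta\varphi\,dx=\sum_iE_i(\varphi)$ for $\varphi\in\mathcal Y$. By (3.4), the cells that are not regular contribute at most $C\theta^{1/2}\|D^2\varphi\|$ to this sum.

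On a regular cell $Z_i\subset D_p$ with center $z_i$, we have $|m_\ell-m_p|\leqslant2\theta$ and $|x_i-z_i|\leqslant C\theta\ell$. We compare $E_i$ with

$$E_i^0(\varphi):=\ell^{-2}m_p\int_{Z_i}\big(\varphi(z_i)-\varphi\big)\,dx .$$

Both vanish on affine functions, so (3.3) gives $|E_i(\varphi)-E_i^0(\varphi)|\leqslant C\theta^{1/2}\ell\|D^2\varphi\|_{L^2(Z_i)}$. With $H_p:=a_p\big(H(\cdot/s_p)-\bar H\big)$, Green's formula reads

$$E_i^0(\varphi)=\int_{Z_i}H_p\Delta\varphi\,dx-\int_{\partial Z_i}H_p\,\partial_\nu\varphi\,dS .$$

The edge integrals cancel between adjacent regular cells, and $O(\ell^{-1})$ edges remain. On each of them, $H_p$ is bounded and has mean zero. By the trace and Poincaré inequalities, each contributes at most $C\ell\|D^2\varphi\|_{L^2(Z_i)}$. Their total is therefore $O(\ell^{1/2})\|D^2\varphi\|$.

Let $U_p$ be the union of the regular cells in $D_p$. By (1.2) and duality, we have shown that

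$$\Big\|h-\sum_pH_p1_{U_p}\Big\|\leqslant C\theta^{1/2}+o(1).$$

Up to an error $\theta+o(1)$, adding $\zeta$ cancels the constants $-a_p\bar H$. Hence

$$\limsup_{\varepsilon\to0}\,L\|w-v_d\|\leqslant\Big(\kappa\sum_pa_p^2|D_p|\Big)^{1/2}+C\theta^{1/2}.$$

We insert this into (4.2), let $\theta\to0$, and then let $\sigma\to0$. This gives $\limsup L^2j_\varepsilon\leqslant2\pi^2\kappa\|v_d\|^2$, as claimed. □

### 4.2 LOWER BOUNDS

Write $(u,v)=(u_\varepsilon,v_\varepsilon)$, $j=j_\varepsilon$ and $V=T(v)$. Let $\mu$ and $f$ be as in (1.3); we identify $\mu$ with the measure $\mu\,dx$. Since $v\leqslant V\leqslant v_d$ wherever $V\neq v$, we have

$$\|V-v_d\|+\|f\|\leqslant Cj^{1/2},\qquad\int_{\{v<1\}}|\nabla v|^4\,dx\leqslant CKj,\tag{4.3}$$

the second bound by Theorem 2.1. In particular, $\mu\to m$ in the sense of distributions. As $\mu\geqslant0$, this convergence also holds against functions in $C_c(\Omega)$.

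The measure $\mu$ is concentrated on $\{v\leqslant2\sigma\}$. We first show that it has a definite mass near each point of this set.

**Lemma 4.2.** *There is $c_0>0$, independent of $\varepsilon$, with the following property. Let $v(x)\leqslant2\sigma$, $0<\rho<r\leqslant1$ and $B_r(x)\subset\Omega$, and assume*

$$j\leqslant c_0r^n,\qquad\rho^{4-n}\int_{B_r(x)\cap\{v<1\}}|\nabla v|^4\,dy\leqslant c_0 .$$

*Then $\Gamma(\rho)\,\mu(B_r(x))\geqslant v_d(x)-4\sigma$.*

*Proof.* For small $c_0$, Morrey's inequality applied to $\min\{v,1\}$ gives $v\leqslant3\sigma$ on $B_\rho(x)$, and hence $V\leqslant3\sigma$ there. For $s\leqslant r$, the mean $\bar V(s)$ of $V$ over $\partial B_s(x)$ satisfies

$$\bar V'(s)=\frac1{|\partial B_s|}\int_{B_s(x)}(\mu+f)\,dy\leqslant-\Gamma'(s)\,\mu(B_r(x))+Cs^{1-n/2}\|f\| .$$

Integrating from $\rho$, we find $\bar V(s)\leqslant3\sigma+\Gamma(\rho)\mu(B_r(x))+C\|f\|$ for all $s\leqslant r$. On the other hand, $v_d$ is subharmonic, so the mean of $V$ over $B_r(x)$ is at least $v_d(x)-Cr^{-n/2}\|V-v_d\|$. By (4.3), the two error terms add up to at most $\sigma$ if $c_0$ is small. □

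Next, we show that such points are numerous throughout the domain.

**Lemma 4.3.** *Fix a ball $\omega\Subset\Omega$, let $\ell=j^{1/4}$, and consider the cubes $W$ of a grid of side $\ell$ that meet $\omega$. For small $\varepsilon$, we have $\sum_W\mu(3W)^2\leqslant C\ell^n$, where $3W$ is the concentric cube of side $3\ell$. At least $c\ell^{-n}$ of the cubes $W$ contain a point where $v\leqslant2\sigma$.*

*Proof.* Test (1.3) with a cutoff $\eta$ that equals one on $3W$, is supported in $5W$, and satisfies $0\leqslant\eta\leqslant1$ and $|\Delta\eta|\leqslant C\ell^{-2}$. This gives

$$\mu(3W)\leqslant\int_\Omega(V-v_d)\Delta\eta+(m-f)\eta\,dx\leqslant C\ell^{n/2}\big\|\ell^{-2}|V-v_d|+m+|f|\big\|_{L^2(5W)} .$$

Squaring, summing and using (4.3) proves the first claim. Since $\sum_W\mu(W)\geqslant\mu(\omega)\geqslant c$, the Cauchy–Schwarz inequality shows that at least $c\ell^{-n}$ cubes have $\mu(W)>0$. □

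*Proof of the lower bound in (i).* By Lemma 4.3, (4.3) and Markov's inequality, there is a cube $W$ containing a point $x$ with $v(x)\leqslant2\sigma$ such that

$$\mu(3W)\leqslant C_1\ell^3,\qquad\int_{3W\cap\{v<1\}}|\nabla v|^4\,dy\leqslant C_1K\ell^7 .$$

Apply Lemma 4.2 with $r=\ell$ and $\rho=\min\{\ell/2,\ c_0/(C_1K\ell^7)\}$. It gives $\rho\leqslant C\ell^3$. For small $\varepsilon$ this excludes $\rho=\ell/2$, so $K\ell^{10}\geqslant c$. Therefore $j=\ell^4\geqslant cK^{-2/5}$. □

*Proof of the lower bound in (ii), and of (iii).* Let $q:=2\pi(v_d-4\sigma)$. Since $j\leqslant CL^{-2}$ by Section 4.1, Lemma 4.2 applies for small $\varepsilon$ with $\rho=K^{-1/2}$ and $r=L^{-3/4}$. It yields

$$\mu(B_r(x))\geqslant q(x)/L\qquad\text{whenever }v(x)\leqslant2\sigma\text{ and }B_r(x)\subset\Omega.\tag{4.4}$$

The function $h:=L(V-v_d)$ is bounded in $L^2(\Omega)$, and $L^2j\geqslant\frac12\|h\|^2$. Fix a nonzero $\chi\in C_c^\infty(\Omega)$ with $0\leqslant\chi\leqslant1$, and set

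$$\lambda=\min_{\operatorname{supp}\chi}\frac qm,\qquad s^2=\frac\lambda L .$$

Plancherel's theorem on $\mathbb R^2$ gives

$$\|\chi h\|^2=\lambda^2\int_0^\infty\tau\,\big\|e^{\tau s^2\Delta/2}L^{-1}\Delta(\chi h)\big\|^2\,d\tau.\tag{4.5}$$

With $\nu:=\chi(\mu-m)$, we have

$$L^{-1}\Delta(\chi h)=\nu+\chi f+L^{-1}\big(2\operatorname{div}(h\nabla\chi)-h\Delta\chi\big).$$

The operator $e^{\tau s^2\Delta/2}\operatorname{div}$ has norm at most $C\tau^{-1/2}L^{1/2}$ on $L^2$. For fixed $\tau$, the contribution of all terms other than $\nu$ to the norm in (4.5) therefore tends to zero.

Let $A\geqslant0$ be even, continuous and integrable with $\hat A\leqslant\hat G_\tau$, and put $A_s=s^{-2}A(\cdot/s)$. Then

$$\big\|e^{\tau s^2\Delta/2}\nu\big\|^2\geqslant\langle\nu,A_s*\nu\rangle=\langle\chi\mu,A_s*(\chi\mu)\rangle-\langle2\chi\mu-\chi m,A_s*(\chi m)\rangle .$$

Since $A_s*(\chi m)\to\hat A(0)\chi m$ uniformly, the last pairing converges to $\hat A(0)\|\chi m\|^2$. In the first pairing the integrand is nonnegative, and we keep only pairs of points at distance less than $r$. As $r/s\to0$, (4.4) gives

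$$\liminf_{\varepsilon\to0}\,\langle\chi\mu,A_s*(\chi\mu)\rangle\geqslant\frac{A(0)}\lambda\int_\Omega\chi^2qm\,dx\geqslant A(0)\|\chi m\|^2 .$$

Let $e(\tau)$ be the supremum of $A(0)-\hat A(0)$ over all such $A$. This function is nonnegative and nonincreasing. By (4.5) and Fatou's lemma,

$$\liminf_{\varepsilon\to0}\|\chi h\|^2\geqslant\kappa_*\lambda^2\|\chi m\|^2,\qquad\kappa_*:=\int_0^\infty\tau\,e(\tau)\,d\tau .$$

We sum over finitely many $\chi$ with small disjoint supports and let them exhaust $\Omega$. This gives $\liminf\|h\|^2\geqslant\kappa_*\|q\|^2$. Letting $\sigma\to0$, we arrive at

$$\liminf_{\varepsilon\to0}\,(\log K)^2j_\varepsilon\geqslant8\pi^2\kappa_*\|v_d\|^2 .$$

The choice $A=G_\tau$ shows that $e(\tau)\geqslant(4\pi\tau)^{-1}-1$. Integration over $\tau<1/(4\pi)$ gives $\kappa_*\geqslant1/(32\pi^2)$, which proves (ii).

Under (CK), take $A=G_\tau-F$. Poisson summation yields

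$$A(0)=\sum_{z\in\Lambda}A(z)=\hat A(0)+\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-4\pi^2\tau|\xi|^2}.$$

Hence $\kappa_*\geqslant\kappa$, which proves (iii). □

## 5 STABILITY CONSTRAINTS

Let $g(t)=\beta t^{-2}$. The linearization of (1.1) at $(u,v)\in\mathcal S$ has the quadratic form

$$\mathcal Q(\eta)=\int_\Omega|\nabla\eta|^2-\frac{2\beta u}{v^3}\eta^2\,dx=\int_\Omega|\nabla\eta|^2-\frac{2\Delta v}v\eta^2\,dx,\qquad\eta\in H_0^1(\Omega).$$

We call the pair *stable* if $\mathcal Q\geqslant0$. Its *Morse index* is the maximal dimension of a subspace on which $\mathcal Q$ is negative definite. The next lemma follows the test function method of [10], which was used for MEMS in [13].

**Lemma 5.1.** *For each $R>0$ there is $c_R>0$ such that every stable pair with $\|u\|\leqslant R$ satisfies $v\geqslant c_R$.*

*Proof.* Set $\eta=(v^{-4}-1)^+$, $\psi=(v^{-9}-1)^+$ and $X=\int_{\{v<1\}}v^{-10}|\nabla v|^2\,dx$. Then

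$$\|\nabla\eta\|^2=16X,\qquad\int_\Omega\psi\,\Delta v\,dx=9X,\qquad|v^{-1}\eta^2-\psi|\leqslant2v^{-5}.$$

Thus $\mathcal Q(\eta)\geqslant0$ implies $X\leqslant2\beta\int|u|v^{-7}\,dx$. By the embedding $H_0^1(\Omega)\hookrightarrow L^6(\Omega)$,

$$\|v^{-1}\|_{L^{24}(\Omega)}^8\leqslant C(1+X)\leqslant C\big(1+R\|v^{-1}\|_{L^{24}(\Omega)}^7\big),$$

so $v^{-1}$ is bounded in $L^{24}(\Omega)$. The function $z=-\log v\in\mathcal Y$ satisfies $-\Delta z\leqslant\beta|u|v^{-3}$, and the right hand side is bounded in $L^{8/5}(\Omega)$. Since $\frac85>\frac n2$, the maximum principle bounds $z$ from above. □

**Theorem 5.2.** *Let $g(t)=\beta t^{-2}$.*

*(i) For every $v_d\in L^2(\Omega)$, $J$ attains its minimum over the stable pairs in $\mathcal S$.*

*(ii) If $v_d\leqslant1$ and $v_d\not\equiv1$, then for small $\varepsilon$ no minimizer of $(\mathcal P_\varepsilon)$ is stable.*

*(iii) If (4.1) holds, the Morse index of $(u_\varepsilon,v_\varepsilon)$ tends to infinity as $\varepsilon\to0$.*

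*Proof.* The pair $(0,1)$ is stable. Along a minimizing sequence of stable pairs, the controls are bounded, so by Lemma 5.1 the states are bounded away from zero. A subsequence then converges weakly in $\mathcal U\times H^2(\Omega)$, with uniform convergence of the states. Both (1.1) and $\mathcal Q(\eta)\geqslant0$ pass to the limit, which proves (i). Assertion (ii) follows from Lemma 5.1 and Corollary 3.6.

For (iii), fix $0\neq\eta\in C_c^\infty(\Omega)$. Integration by parts, Young's inequality and the bound $\mu\leqslant8\sigma|\nabla\log v_\varepsilon|^2$ give

$$\mathcal Q(\eta)\leqslant5\|\nabla\eta\|^2-\int_\Omega\eta^2|\nabla\log v_\varepsilon|^2\,dx\leqslant5\|\nabla\eta\|^2-\frac1{8\sigma}\int_\Omega\eta^2\mu\,dx .$$

Since $\mu\to m$ for each small $\sigma$, we obtain $\mathcal Q(\eta)\to-\infty$. Apply this to arbitrarily many $\eta$ with disjoint supports. □

## 6 CONCLUSION

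For the problems considered here, square integrability of the nonlinearity at its singular value decides whether the state equation survives a vanishing safety margin. In the MEMS model it does not. The limit problem is governed by an inequality, and every nonzero downward target leads to unstable optimal states that approach touchdown. For such targets the margin is therefore a modeling parameter, while a stability constraint yields a solvable problem without one. The leading coefficient in three dimensions, and the corresponding question for the time-dependent models of [7, 8], are not settled here.

## REFERENCES

[1] F. Bernis, *Integral inequalities with applications to nonlinear degenerate parabolic equations*, in Nonlinear Problems in Applied Mathematics, SIAM, Philadelphia, 1996, pp. 57–65.

[2] G. Buttazzo and G. Dal Maso, *Shape optimization for Dirichlet problems: relaxed formulation and optimality conditions*, Appl. Math. Optim., 23 (1991), pp. 17–49.

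[3] G. Buttazzo, F. Santambrogio, and N. Varchon, *Asymptotics of an optimal compliance-location problem*, ESAIM Control Optim. Calc. Var., 12 (2006), pp. 752–769.

[4] T. Choczewski and A. Kałamajska, *On one variant of strongly nonlinear Gagliardo–Nirenberg inequality involving Laplace operator with application to nonlinear elliptic problems*, arXiv:1811.02312, 2018.

[5] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, pp. 45–93.

[6] C. Clason and B. Kaltenbacher, *On the use of state constraints in optimal control of singular PDEs*, SFB-Report 2011-030, Graz, 2011; Systems Control Lett., 62 (2013), pp. 48–54.

[7] C. Clason and B. Kaltenbacher, *Avoiding degeneracy in the Westervelt equation by state constrained optimal control*, Evol. Equ. Control Theory, 2 (2013), pp. 281–300.

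[8] C. Clason and B. Kaltenbacher, *Optimal control of a singular PDE modeling transient MEMS with control or state constraints*, J. Math. Anal. Appl., 410 (2014), pp. 455–468.

[9] H. Cohn and A. Kumar, *Universally optimal distribution of points on spheres*, J. Amer. Math. Soc., 20 (2007), pp. 99–148.

[10] M. G. Crandall and P. H. Rabinowitz, *Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems*, Arch. Rational Mech. Anal., 58 (1975), pp. 207–218.

[11] R. Dal Passo, H. Garcke, and G. Grün, *On a fourth-order degenerate parabolic equation: global entropy estimates, existence, and qualitative behavior of solutions*, SIAM J. Math. Anal., 29 (1998), pp. 321–342.

[12] J. Dávila, K. Wang, and J. Wei, *Qualitative analysis of rupture solutions for a MEMS problem*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 33 (2016), pp. 221–242.

[13] N. Ghoussoub and Y. Guo, *On the partial differential equations of electrostatic MEMS devices: stationary case*, SIAM J. Math. Anal., 38 (2007), pp. 1423–1449.

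[14] P. Grisvard, *Elliptic problems in nonsmooth domains*, Pitman, Boston, 1985.

[15] OpenAI, *Universal optimality of the triangular lattice*, preprint, September 2026, github.com/openai/math.

[16] J. A. Pelesko, *Mathematical modeling of electrostatic MEMS with tailored dielectric properties*, SIAM J. Appl. Math., 62 (2001/02), pp. 888–908.

[17] M. Petrache and S. Serfaty, *Crystallization for Coulomb and Riesz interactions as a consequence of the Cohn–Kumar conjecture*, Proc. Amer. Math. Soc., 148 (2020), pp. 3047–3057.
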